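# How Much Foresight Does a Plan Need? Measuring the Incompleteness of Planning for Temporal-Safety HyperLTL

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperLTL formulas can be verified by multi-agent planning, but the method is incomplete because agents cannot see the future. For finite systems and formulas with a safety body, we study how many bits about the future the agents need in order to survive $n$ steps. With $m$ existential quantifier blocks, this number is bounded or grows at least like the $m$-fold iterated logarithm of $n$. For $m\le2$ this gap is optimal, and directly above it we prove a universality theorem: every smooth, efficiently computable rate that is at most polynomial in the threshold occurs, up to a constant factor. Already for $\forall\exists$ formulas, no algorithm distinguishes logarithmic from polynomial growth. Finite-state plans with $\omega$-regular prophecies behave very differently. For every quantifier prefix, either boundedly many hints suffice forever, or every such plan needs linearly many bits. We show that it is decidable which case holds.

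## 1 Introduction

A plan acts on what has happened so far. A witness for an existential quantifier in HyperLTL (Clarkson et al. 2014) may depend on the entire future of the paths quantified before it. In this paper, we measure the difference.

**Plans and Prophecies.** Beutner and Finkbeiner (2024) translate a system $\mathcal T$ and a formula $\varphi$ into a planning problem whose agents build the existentially quantified paths. A plan proves $\mathcal T\models\varphi$. They point out that the converse fails for lack of information, and that *prophecies* about the future can compensate. Sufficient prophecies are known to exist (Beutner and Finkbeiner 2022; Winter and Zimmermann 2025). We ask how much they have to reveal.

**Foresight.** Let an oracle send each agent one message about the paths quantified before its own. The *foresight* $F(n)$ is the number of bits needed to stay safe for $n$ steps. Consider a system that chooses the proposition $a$ freely after its initial location:

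$$
\begin{aligned}
&\forall\pi.\exists\pi'.\ \mathsf X\,(a_{\pi'}\leftrightarrow\mathsf X a_\pi) && F(n)=\Theta(1),\\
&\forall\pi.\exists\pi'.\ \mathsf X\,\big((a_{\pi'}\leftrightarrow\mathsf X a_\pi)\ \mathsf W\ a_\pi\big) && F(n)=\Theta(\log n),\\
&\forall\pi.\exists\pi'.\ \mathsf X\mathsf G\,(a_{\pi'}\leftrightarrow\mathsf X a_\pi) && F(n)=\Theta(n).
\end{aligned}
$$

Here $\mathsf W$ is weak until. The agent must be told one letter, one point in time, or the whole path. Since everything is finite-state, one might expect a short and decidable list of such rates.

**Contributions.** We show that this expectation is false in general, and that a decidable dichotomy returns for finite-state plans. All results concern finite systems and formulas with a safety body.

1. With $m$ existential blocks, $F$ is bounded or $\Omega(\log^{(m)}n)$ (Theorem 1).
2. For $m\in\{1,2\}$, every rate from $\log^{(m)}n$ up to its powers occurs, subject to a smoothness and a computability condition (Theorem 2). Examples are $\log^{3/2}n$ and $\log n\cdot\log^*n$ for $\forall\exists$, and $\log\log n$ for $\forall\exists\forall\exists$.
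3. For satisfied $\forall\exists$ formulas, $O(\log n)$ and $n^{\Omega(1)}$ cannot be told apart algorithmically (Theorem 3).
4. For every prefix, it is decidable whether a finite-state plan succeeds with $\omega$-regular prophecies that reveal $o(n)$ bits. If so, we compute one that needs only boundedly many hints over an infinite execution (Theorem 4).

It follows that $\omega$-regular prophecies, although complete, can be forced to reveal exponentially more than the agents need to know.

## 2 High-Level Overview

We first describe the ideas behind the main constructions.

**Foresight as Luck.** Suppose the agent picks a bit, and the environment then decides whether to flip it. The result acts like a fair coin. We can therefore run any probabilistic automaton inside a $\forall\exists$ instance. If the environment can push its acceptance probability down to $\varepsilon$, the agent needs about $\log(1/\varepsilon)$ bits.

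**Making the Environment Compute.** We design automata whose acceptance probability can be lowered only by writing out correct runs of a counter machine. Each further halving requires a run on a larger input. The running time of the machine then controls the growth of $F$.

**A Second Agent Takes a Logarithm.** We view the possible messages to a first agent as bettors. In every step, both outcomes of a bit must be backed by some bettor. A second agent pays for each losing streak. By opposing bettors whose streaks are equally long, the first agent runs a binary counter and keeps all streaks logarithmic. It cannot do essentially better.

**Finite-State Plans.** A finite-state plan has only boundedly many ways to behave between two hints. We replace them by one default move per automaton state, at the price of boundedly many further hints. This lets us eliminate the quantifier blocks one at a time.

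## 3 Related Work

**Game-Based HyperLTL Verification.** Prophecies originate with Abadi and Lamport (1991) and were brought to HyperLTL by Coenen et al. (2019). Beutner and Finkbeiner (2022) prove $\omega$-regular prophecies complete for $\forall^*\exists^*$, and Winter and Zimmermann (2025) do so for all prefixes. Beutner and Finkbeiner (2025) study them under partial information. Our subject is the growth of the required information with the horizon.

**Tokens and Advice.** For one agent, choosing among $N$ messages amounts to moving $N$ tokens through an automaton. This is the setting of population control (Bertrand et al. 2019) and explorability (Hazard and Kuperberg 2023), the closest earlier work. There, boundedness of $N$ is decidable, and the case $m=1$ of Theorem 1 corresponds to the polynomial bound on synchronization time. Foresight is also a form of advice complexity. Its link to randomization, used in Lemma 2, is standard for online algorithms (Böckenhauer et al. 2011; Mikkelsen 2016).

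**Automata Techniques.** We use the probabilistic length comparison of Freivalds (1981), which Condon and Lipton (1989) applied to counter machines. Races between unlikely events appear in these works and in that of Gimbert and Oualhadj (2010). Theorem 4 adapts the elimination of hidden inputs by Kupferman and Vardi (2001), and the idea of Bojańczyk (2015) to let a player declare a set of transitions all of whose paths are good.

## 4 Preliminaries

Logarithms are binary, and $\log^{(m)}$ is the $m$-fold iterate.

### 4.1 Transition Systems and HyperLTL

A finite transition system $\mathcal T=(L,l_{\mathit{init}},\mathbb D,\kappa,\ell)$ has locations $L$, directions $\mathbb D$, a successor function $\kappa:L\times\mathbb D\to L$, and a labeling $\ell$. A HyperLTL formula $\varphi=\mathbb Q_1\pi_1\ldots\mathbb Q_k\pi_k.\psi$ quantifies over the infinite paths of $\mathcal T$. It is a *temporal safety formula* if its LTL body $\psi$ is recognized by a deterministic safety automaton (DSA). We assume that some quantifier is existential.

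### 4.2 The Planning Encoding

The problem $\mathcal G^{\mathit{safe}}_{\mathcal T,\varphi}$ of Beutner and Finkbeiner (2024) has an agent for each existential $\pi_i$, who observes the locations of $\pi_1,\dots,\pi_i$. In each step, the agents and the environment simultaneously choose directions for the existential and the universal paths, respectively. A joint policy is a strong cyclic plan exactly if no execution visits a losing state of the DSA.

## 5 Planning with Foresight

### 5.1 Games and Assisted Plans

We work with a turn-based form of the encoding that has one agent per existential block.

**Definition 1.** An *$m$-agent game* is a deterministic finite automaton over an alphabet $X_1\times Y_1\times\dots\times X_m\times Y_m\times X_{m+1}$, with a sink $\bot$. A tuple of words of the same length is *safe* if its run avoids $\bot$. The game is *valid* if, over infinite words,
$$\forall x_1\exists y_1\cdots\forall x_m\exists y_m\forall x_{m+1}.\ (x_1,y_1,\dots,x_{m+1})\text{ is safe}.$$

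If $\varphi$ has $m$ maximal existential blocks, we obtain a game $\mathcal M_{\mathcal T,\varphi}$ whose letters are tuples of directions, one tuple per block. An empty block has a one-letter alphabet. The state holds the locations, the DSA state, and the most recent existential directions. Step $t+1$ applies the universal directions of step $t+1$ together with the existential directions of step $t$, and step $0$ only stores directions. This delay models the simultaneous moves.

**Definition 2.** An *assisted plan* consists of finite alphabets $\Gamma_i$ and policies
$$f_i:(X_1\times\Gamma_1\times\dots\times X_i\times\Gamma_i)^+\to Y_i\qquad(1\le i\le m).$$
The letter $y_i(t)$ is obtained by applying $f_i$ to the letters up to and including time $t$. The plan *wins for horizon $n\le\omega$ with stream sets $P_i\subseteq\Gamma_i^n$* if, over words of length $n$,
$$\forall x_1\,\exists\gamma_1\in P_1\cdots\forall x_m\,\exists\gamma_m\in P_m\,\forall x_{m+1}.\ (x_1,y_1,\dots,x_{m+1})\text{ is safe}.$$
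Let $N(n)$ be the least value of $\max_i|P_i|$ with which some plan wins for horizon $n$. The *foresight* is $F(n):=\log N(n)$.

The stream $\gamma_i$ is chosen with knowledge of the complete words $x_1,\dots,x_i$, while the policies see only prefixes. As $\Gamma_i$ is arbitrary, we may assume when determining $N(n)$ that each stream is a single *message* from $\{1,\dots,N\}$, delivered at time $0$. The foresight of $(\mathcal T,\varphi)$ is that of $\mathcal M_{\mathcal T,\varphi}$.

**Lemma 1.**

(a) *$\mathcal T\models\varphi$ iff $\mathcal M_{\mathcal T,\varphi}$ is valid. A game is valid iff all $N(n)$ are finite, and then $F(n)=O(n)$.*

(b) *$\mathcal G^{\mathit{safe}}_{\mathcal T,\varphi}$ has a strong cyclic plan iff $F(n)=0$ for all $n$.*

(c) *From an $m$-agent game with $|X_{m+1}|=1$, one can compute a system and a temporal safety formula with prefix $(\forall\exists)^m$ that have the same foresight, up to a bounded shift of the horizon.*

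The proof is in Appendix A.

### 5.2 A Gap Above Bounded Foresight

**Theorem 1.** *Let $\varphi$ be a temporal safety formula with $m$ existential blocks, and let $\mathcal T\models\varphi$. Then $F(n)=O(1)$ or $F(n)=\Omega(\log^{(m)}n)$.*

*Proof Sketch.* With $N$ messages, the agents play a perfect-information game whose size is $(m-1)$-fold exponential in a polynomial of $N$. If the environment wins it, it does so within that many steps. See Appendix B. ∎

### 5.3 The Rates Above the Gap

Call $\beta:\mathbb N\to\mathbb N$ *admissible* if it is nondecreasing, its increments $\beta(i+1)-\beta(i)$ are bounded, and it is computable in linear space on binary input.

**Theorem 2.** *Let $m\in\{1,2\}$ and let $\beta$ be admissible. There are a finite system $\mathcal T$ and a temporal safety formula $\varphi$ with prefix $(\forall\exists)^m$ such that $\mathcal T\models\varphi$ and*
$$F(n)=\Theta\Big(\log^{(m)}n\cdot2^{\beta(\lfloor\log^{(m+1)}n\rfloor)}\Big).$$

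*Proof Sketch.* We build a probabilistic automaton whose least acceptance probability on words of length at most $n$ is $\varepsilon=\Theta(2^{-\beta(\lfloor\log\log n\rfloor)})$. An amplifier turns this into $2^{-\Theta(\log n/\varepsilon)}$, which settles $m=1$. The betting construction then replaces $n$ by $\log n$. See Appendix C. ∎

**Example 1.** Taking $\beta=0$ shows that Theorem 1 is optimal for $m\le2$. For rational $b\ge1$, the choice $\beta(i)=\lfloor(b-1)i\rfloor$ gives $\Theta(\log^bn)$ with one agent and $\Theta((\log\log n)^b)$ with two. The choice $\beta(i)=\lfloor\log(1+\log^*i)\rfloor$ gives $\Theta(\log n\cdot\log^*n)$ with one agent.

**Theorem 3.** *From a deterministic counter machine $\mathcal H$, one can compute a finite system $\mathcal T$ and a $\forall\exists$ temporal safety formula $\varphi$ with $\mathcal T\models\varphi$, such that $F(n)=n^{\Omega(1)}$ if $\mathcal H$ halts from empty counters, and $F(n)=O(\log n)$ otherwise. Hence no algorithm separates these two cases.*

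The proof uses the same construction and is also in Appendix C.

### 5.4 Finite-State Plans

A plan is *finite-state* if its policies are computed by finite automata. The truth values of finitely many $\omega$-regular prophecies form an $\omega$-regular stream set. A stream is *$r$-sparse* if all but at most $r$ of its letters equal a fixed blank symbol. We call the other letters *hints*.

**Theorem 4.** *For a finite system $\mathcal T$ and a temporal safety formula $\varphi$ with any quantifier prefix, exactly one of the following holds.*

1. *For some $r$, a finite-state plan wins for horizon $\omega$ with $r$-sparse streams.*
2. *Whenever a finite-state plan wins for horizon $\omega$ with $\omega$-regular stream sets, one of these sets has $2^{\Omega(n)}$ prefixes of length $n$.*

*It is decidable which case holds. In the first case, $r$ and the plan are computable.*

*Proof Sketch.* Working outwards, we compute for each block a parity automaton whose nondeterminism can be resolved with finite memory on exactly those input sets on which the inner agents win with boundedly many hints. The last automaton is tested for emptiness. See Appendix D. ∎

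**Corollary 1.** *Some finite system satisfies a $\forall\exists$ temporal safety formula with $F(n)=O(\log n)$ and yet falls under the second case of Theorem 4.*

*Proof.* The first case implies $F(n)=O(\log n)$, since $r$-sparse streams have polynomially many prefixes. If the converse held on all satisfied $\forall\exists$ instances, Theorems 3 and 4 would decide the halting problem. ∎

## 6 Conclusion

For temporal safety formulas, the information that planning agents lack obeys a gap theorem. For one and two agents, it takes every admissible rate directly above that gap, and logarithmic growth cannot be recognized. Finite-state plans with regular prophecies instead admit a decidable dichotomy for all prefixes. We have not determined whether Theorem 1 is optimal for $m\ge3$, or which rates occur between polylogarithmic and linear. Bodies with liveness requirements also remain open.

## Appendix A: Games and Verification Instances

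*Proof of Lemma 1.* (a) The first claim holds by construction. The sets of infinite tuples that are safe for $n$ steps are closed and decrease with $n$. Both kinds of quantification over a compact space preserve closedness and commute with decreasing intersections of closed sets. So a game is valid iff the statement in Definition 1 holds for every finite length. For length $n$, that statement is equivalent to winning with $P_i=Y_i^n$.

(b) Existential paths are determined by the policies and the earlier universal paths. Hence it does not matter whether agents observe them, or whether the agents of a block are merged. A policy that reads directions can be run on locations by fixing one direction for each pair of consecutive locations. Finally, by König's lemma, unassisted policies for every finite horizon yield policies that work for all horizons.

(c) Let $\mathcal T$ have an initial location, a location for each letter, and a location for each pair of a letter of $Y_m$ and a game state. Each location has its own proposition, and all locations are successors of each other.

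Read $x_i(t)$ at position $t+1$ of the $i$th universal path, treating unsuitable locations as a fixed letter. Read $y_i(t)$ at position $t+2$ of the $i$th existential path. The last path also displays the game state after step $t$, which its agent can compute. The body uses $\mathsf G$ and $\mathsf X$ to require that the existential letters are well typed, and that the displayed states follow the transition function and avoid $\bot$. Assisted plans then correspond to those of the game, and violations are detected with bounded delay. ∎

## Appendix B: Proof of the Gap Theorem

**Trees.** Fix $N$. After the environment has played a word in $X_1^t$, we describe a plan by a tree. The root is an $\vee$-node with one child for each of the $N$ first messages. Each child is an $\wedge$-node with one child for each word in $X_2^t$. These are again $\vee$-nodes with $N$ children, and so on. The leaves correspond to words in $X_{m+1}^t$ and carry the game state reached. We evaluate the tree with $\bot$ as false and all other states as true.

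One step changes the tree as follows. The environment picks a letter of $X_1$. Every child of an $\wedge$-node is replicated once for each letter of the corresponding $X_i$. The agents then pick a letter of the corresponding $Y_i$ at every child of an $\vee$-node, and the leaves are updated.

Plans with $N$ messages are exactly the agents' strategies in this perfect-information game. A false tree stays false, and a plan wins for horizon $n$ iff it keeps the tree true for $n$ steps.

**Counting.** Define the *rank* of a tree as the least number of steps in which the environment can make it false, possibly $\infty$. Deleting one of two isomorphic children of an $\wedge$-node preserves the rank: dropping a conjunct cannot hurt the agents, and a duplicate can copy the moves of its twin. It thus suffices to count trees without such duplicates.

For a game with state set $Q$, there are at most $2^{|Q|}$ lowest $\wedge$-nodes up to isomorphism, and hence at most $(N+1)^{2^{|Q|}}$ lowest $\vee$-nodes. Each further pair of levels turns a bound $s$ into $2^{sN}$. The total $B(N)$ is therefore $(m-1)$-fold exponential in a polynomial of $N$.

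A tree of finite rank $k>0$ has a successor of rank $k-1$, so finite ranks are less than $B(N)$. If $N(\cdot)$ is unbounded, the initial tree has finite rank for every $N$. Hence $n<B(N(n))$, which gives $F(n)=\Omega(\log^{(m)}n)$. ∎

## Appendix C: Universality and Undecidability

### C.1 Tests

A *test* is a finite automaton that flips a fixed number of fair coins per letter. We identify it with its acceptance probability $p(w)$, and write $p^*(n):=\min_{|w|\le n}p(w)$. All separators below are fresh letters.

**Lemma 2.** *From an everywhere positive test $b$, one can compute a valid one-agent game with $|X_2|=1$ and*
$$1/b^*(n)\ \le\ N(n+2)\ \le\ O(n)/b^*(n).$$

*Proof.* In step $t$, the environment plays a letter or an end marker, together with a bit vector $\mu_t$. The agent plays a bit vector $y_t$. For $t\ge1$, the test reads the letter using the coins $\mu_t\oplus y_{t-1}$. At the first end marker after step $0$, the game moves to a safe sink if the test accepts, and to $\bot$ otherwise.

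Let the environment play a word attaining $b^*(n)$, with uniformly random vectors $\mu_t$. Under any fixed message the coins are independent and fair, so that message succeeds with probability $b^*(n)$. Since some message must always succeed, $N(n+2)\,b^*(n)\ge1$.

Conversely, draw $K$ sequences $y$ independently and uniformly. A fixed word of the environment defeats all of them with probability at most $\exp(-Kb^*(n))$. There are $2^{O(n)}$ such words, so some choice with $K=O(n)/b^*(n)$ succeeds against all of them. ∎

**Lemma 3 (Race).** *From tests $p,q$, one can compute a test $g$ with the following properties.*

(a) *If $|w|\le n$ and $g(w)\le1/2$, then some $u$ with $|u|\le n$ satisfies $p(u)\ge1/(4n)$ and $q(u)\le4g(w)\,p(u)$.*

(b) *If $p(u)>0$ and $R\ge1$, then some $w$ of length $R(|u|+1)$ satisfies $g(w)\le q(u)/p(u)+\exp(-Rp(u))$.*

*If $q$ is everywhere positive, so is $g$.*

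*Proof.* On input $u_1\#\cdots u_R\#$, run $p$ and $q$ independently on each block, ignoring an unfinished last block. Stop at the first block on which one of them accepts, and accept iff $q$ did. If there is no such block, accept. Let $\sigma_i$ be the probability of reaching block $i$.

For (a), we have $\sum_i\sigma_ip(u_i)\ge1-g(w)\ge1/2$ and $\sum_i\sigma_iq(u_i)\le g(w)$. Blocks with $p(u_i)<1/(4n)$ contribute at most $1/4$ to the first sum. Averaging over the other blocks gives $u$.

For (b), repeat $u$ exactly $R$ times and use $\sigma_i\le(1-p(u))^{i-1}$. ∎

**Lemma 4 (Amplifier).** *From a test $g$, one can compute an everywhere positive test $b$ such that*
$$\Omega\!\left(\frac{\log n}{\max\{g^*(n^{1/5}),\,n^{-1/5}\}}\right)\ \le\ \log\frac1{b^*(n)}\ \le\ O\!\left(\frac{\log n}{g^*(n)}\right).$$

*Proof.* For a word $U$ with complete blocks $u_1,\dots,u_k$, let
$$p(U):=\prod_{i\le k}\big(1-g(u_i)/2\big),\qquad q(U):=2^{-k}p(U).$$
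Both are positive tests. Let $b$ be their race.

Suppose $b^*(n)\le1/2$. Lemma 3(a) gives a word $U$ with $k$ blocks such that $2^{-k}\le4b^*(n)$ and
$$1/(4n)\le p(U)\le\exp(-kg^*(n)/2).$$
Hence $\log(1/b^*(n))\le2+2\ln(4n)/g^*(n)$.

For the lower bound, let $\eta$ be the maximum in the statement, and let $u$ attain $g^*(n^{1/5})$. Let $U$ consist of $k:=\lfloor\ln n/(5\eta)\rfloor$ copies of $u$. Then $p(U)\ge\exp(-\eta k)\ge n^{-1/5}$. Lemma 3(b) with $R=\lceil kn^{1/5}\rceil$ gives a word of length $O(k^2n^{2/5})=o(n)$ on which $b$ is at most $2^{-k}+\exp(-k)$. ∎

### C.2 Transcripts

Fix a deterministic counter machine $\mathcal H$ that takes its input in its first counter. We write a configuration as the control state, followed by an extra number called the *level*, followed by the counters. All numbers are unary.

A *stage* is a sequence of configurations from the initial to the halting control state. Its control states must follow the program, with zero tests evaluated on the displayed counters. All counters but the first must start at zero. A *transcript* is a nonempty sequence of stages whose last configuration is flagged. Transcripts form a regular language.

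We associate the following equations with a transcript:

1. At the start of each stage, the first counter equals the level.
2. Between consecutive configurations of a stage, the level is unchanged and each counter changes as instructed.
3. From one stage to the next, the level increases by one.

These equations need not hold. The *error* $d$ of an equation is the difference of its sides, and $D$ is the sum of all absolute errors. A stage is *correct* if its equations of the first two kinds hold. It is then the halting run of $\mathcal H$ on its level.

**Lemma 5.** *One can compute tests $p,q$ and a constant $0<\theta<1$ such that $p$ vanishes outside the transcripts, and every transcript $U$ with $k$ stages satisfies the following.*

(a) *$p(U)=\theta^{|U|}$ and $q(U)/p(U)\ge2^{2D-k}$, with equality if $D=0$.*

(b) *If all correct stages have level less than $J$, then $q(U)/p(U)\ge2^{-J}$.*

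*Proof.* We arrange that
$$q(U)=\theta^{|U|}\,2^{-k}\prod_{\text{equations}}\frac{8^{d}+8^{-d}}2 .$$
The test draws an independent fair sign for each equation. Every equation relates two unary numbers in the same or in adjacent configurations, so only boundedly many signs are stored at a time.

Given the signs, $2^{-k}\prod8^{\pm d}$ is a product of one factor per letter. Each factor is a power of two from a fixed finite set, and a finite automaton can determine it. For a sufficiently small power of two $\theta$, multiplying each factor by $\theta$ gives a probability. The test survives the letter with that probability. The test $p$ checks the format and survives each letter with probability $\theta$. Claim (a) follows because $(8^d+8^{-d})/2\ge4^{|d|}$ for all integers $d$, with equality at $d=0$.

For (b), follow the value $\min\{\text{level},J\}$ from the start of one stage to the start of the next. Apart from a total loss of at most $D$, it never decreases, and it increases by one whenever it is below $J$. So at most $J+D$ stages start below level $J$. All other stages are incorrect, and there are at most $D$ incorrect stages. Thus $k\le J+2D$, and (a) applies. ∎

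### C.3 Proof of Theorem 2 for One Agent

**The Machine.** Adding a constant to $\beta$ does not change the claim, so assume $\beta\ge1$. On input $j$, the machine searches for the least $i=i(j)$ with $\beta(i)>j$, and diverges if there is none. It then doubles a counter $\lfloor i/2\rfloor$ times, starting from one, and halts.

A correct stage of level $j$ has length $\Theta(2^{i(j)})$. To see this, note that $j<\beta(i)=O(i+1)$. The search simulates computations that use $O(\log(i+2))$ space, so its running time and counter values are polynomial in $i$. The doubling phase takes $\Theta(2^{i/2})$ steps. Its configurations have length $O(2^{i/2})$, and a constant fraction of them have length $\Omega(2^{i/2})$.

**The Test.** Let $g$ be the race of the tests from Lemma 5, and put $B(t):=\beta(\lfloor\log\log t\rfloor)$. We claim that
$$g^*(t)=\Theta(2^{-B(t)}).\tag{1}$$

Suppose $g^*(t)\le1/2$. Lemma 3(a) gives a transcript $U$ with $\theta^{|U|}\ge1/(4t)$ and $q(U)/p(U)\le4g^*(t)$. So $|U|=O(\log t)$, and each correct stage of level $j$ satisfies $i(j)\le\log\log t+O(1)$. Since $\beta$ has bounded increments, $j<B(t)+O(1)$. Lemma 5(b) gives the lower bound in (1).

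For the upper bound, let $i:=\lfloor\log\log t\rfloor-c$ for a constant $c$. Let $U$ be the error-free transcript with levels $0,\dots,\beta(i)-1$. Each value of $i(j)$ is taken boundedly often, so $|U|=O(2^i)$. If $c$ is large enough, then $p(U)\ge t^{-1/3}$. Lemma 3(b) with $R=\lfloor\sqrt t\rfloor$ gives, for large $t$,
$$g^*(t)\le2^{-\beta(i)}+\exp(-\Omega(t^{1/6})).$$
This is $O(2^{-B(t)})$, since $B(t)=O(\log\log t)$.

**The Instance.** We have $B(n^{1/5})=B(n)-O(1)$ and $2^{-B(n)}\ge n^{-1/5}$ for large $n$. By (1), Lemma 4 yields a test $b$ with
$$\log(1/b^*(n))=\Theta(2^{B(n)}\log n).$$
Lemma 2 adds at most $O(\log n)$, and Lemma 1(c) provides the system and the formula. ∎

### C.4 Proof of Theorem 3

Use transcripts without levels, in which every stage starts with empty counters. The proof of Lemma 5(a) is unchanged. Let $g$ be the resulting race.

If $\mathcal H$ does not halt, every stage is incorrect. Then $D\ge k$ and $q\ge p$, so $g^*(t)\ge1/4$ by Lemma 3(a).

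If $\mathcal H$ halts, let $U$ consist of $\lfloor\delta\log t\rfloor$ copies of its run. For a small constant $\delta>0$ we have $p(U)\ge t^{-1/3}$. Lemma 3(b) with $R=\lfloor\sqrt t\rfloor$ gives $g^*(t)=O(t^{-\delta})$.

Lemmas 4, 2 and 1(c) now effectively produce a satisfied instance. Its foresight is $O(\log n)$ in the first case and $n^{\Omega(1)}$ in the second. ∎

### C.5 Proof of Theorem 2 for Two Agents

**Lemma 6.** *For every valid one-agent game $\mathcal M$ with $|X_2|=1$ and unbounded $N$, there is a valid two-agent game with $|X_3|=1$ whose function $N'$ satisfies, for large $n$,*
$$\min\big\{\sqrt n,\ N(\lfloor\tfrac13\log n\rfloor)\big\}\ \le\ N'(n)\ \le\ \max\big\{2\lceil\log n\rceil+2,\ N(2\lceil\log n\rceil)\big\}.$$

*Proof.* In each step, agent 1 bets $0$, bets $1$, or passes. For $t\ge1$, the letter $x_1(t)$ is a bit or a *check* of a bit. A bit equal to the preceding bet is a *hit*, and the opposite bit is a *miss*. A check of $v$ ends the game, which is then lost unless the preceding bet was $v$.

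The word $x_2$ supplies letters for $\mathcal M$ and may raise a start flag. From the first flagged step until the next hit, one copy of $\mathcal M$ is active. At each miss it makes one step, using the current letters of $x_2$ and $y_2$. The game is lost if this copy reaches $\bot$.

We call the first messages *bettors*. The *streak* of a bettor is its number of misses since its last hit, and its *weight* is $2^{\text{streak}}$.

**Upper Bound.** Use $M:=2\lceil\log n\rceil+2$ bettors. In each step, two bettors with equal streaks place opposite bets, and the others pass. The streaks $(s,s)$ become $(s+1,0)$, so the total weight grows by exactly one. All streaks therefore stay at most $\log(M+n)\le2\lceil\log n\rceil$, and the pigeonhole principle always provides the next pair.

The first oracle picks a bettor that passes the check, if a check occurs. For this bettor, the copy of $\mathcal M$ makes at most $2\lceil\log n\rceil$ steps. Agent 2 follows an optimal plan for that horizon.

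**Lower Bound.** Fix a plan that wins for horizon $n$ with $N'$ messages, and let $K$ be least with $N(K)>N'$. A bettor is *broke* once its streak reaches $K$, and from then on we freeze its weight. The first oracle cannot choose a broke bettor, because $x_2$ can start $\mathcal M$ at the beginning of that streak and defeat all $N'$ second messages.

We build $x_1$ without checks. Before each step $1\le t<n$, both bits must be backed by bettors that are not broke. Otherwise a check in step $t$ would defeat the plan. Among these bettors, let the side with the larger total weight miss. That side doubles its weight, while the other side loses less than its own weight. So the total weight rises by at least one per step, and $n-1\le N'2^K$.

If $N'\le\sqrt n$, it follows that $K-1\ge\frac13\log n$ for large $n$. Since $N'\ge N(K-1)$, this proves the bound. ∎

Apply Lemma 6 to the game from Appendix C.3. For every constant $c>0$, that game satisfies
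$$F(\lfloor c\log n\rfloor)=\Theta\big(\log\log n\cdot2^{\beta(\lfloor\log^{(3)}n\rfloor)}\big).$$
This quantity is $\Omega(\log\log n)$ and $o(\log n)$, so it determines the logarithm of both bounds in Lemma 6. Lemma 1(c) completes the proof. ∎

## Appendix D: Finite-State Plans

### D.1 The Dichotomy

The two cases of Theorem 4 exclude each other, because the $r$-sparse streams form an $\omega$-regular set with polynomially many prefixes.

Suppose the second case fails, and take a plan and stream sets witnessing this. For each set, consider a trimmed deterministic automaton for its prefixes. No state has two outgoing letters that both stay in its strongly connected component, since this would give $2^{\Omega(n)}$ prefixes. The agents can run these automata and supply that letter themselves. A hint is needed only when a component is left, which happens boundedly often. So the first case holds.

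### D.2 Resolvers

We use two standard facts (Grädel, Thomas, and Wilke 2002). Every $\omega$-regular language is effectively recognized by a deterministic parity automaton, and finite parity games have positional winning strategies.

Let $\mathcal A$ be a nondeterministic parity automaton over $Z$ with state set $S$, and let $W$ be a finite *side alphabet*. A *resolver* is a partial deterministic finite automaton $\mathcal R$ over $Z\times W$, with a map from its states and transitions to those of $\mathcal A$. The map must preserve initial states, sources, targets and $Z$-letters. It must also send every infinite run to an accepting run.

Let $\operatorname{dom}\mathcal R$ be the set of words on which $\mathcal R$ has an infinite run. We say that $\mathcal A$ *resolves* $L\subseteq(Z\times W)^\omega$ if $L\subseteq\operatorname{dom}\mathcal R$ for some resolver $\mathcal R$.

Both lemmas below construct an automaton $\mathcal B$ of the following kind. It holds a nonempty set $R\subseteq S$, initially containing only the initial state. In each step it guesses and records a set $E$ of transitions leaving $R$, and replaces $R$ by their targets. It accepts if all infinite paths through the guessed sets satisfy a given $\omega$-regular condition. This requirement is itself $\omega$-regular, so a deterministic parity component can check it.

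**Lemma 7.** *From $\mathcal A$ over $Z\times X$, one can compute $\mathcal B$ over $Z$ such that, for all $W$ and $L\subseteq(Z\times W)^\omega$, $\mathcal B$ resolves $L$ iff $\mathcal A$ resolves $L\times X^\omega$.*

*Proof.* On letter $z$, the set $E$ contains exactly one $(z,x)$-transition from $s$ for each $s\in R$ and $x\in X$. All paths must be accepting. A resolver for $\mathcal B$ gives one for $\mathcal A$ by following the transitions selected for the actual $x$.

Conversely, let $\mathcal R$ resolve $L\times X^\omega$. Let $\mathcal U$ be the automaton over $Z\times W$ that tracks the set of states of $\mathcal R$ reached under all $x$, and is undefined as soon as one of these runs is undefined. Then $L\subseteq\operatorname{dom}\mathcal U$.

Consider the parity game on pairs of a state of $\mathcal U$ and a state of $\mathcal A$. The opponent picks $x$ and a pair $(z,w)$ on which $\mathcal U$ is defined, and loses if there is none. The player answers with a $(z,x)$-transition. The player wins by following $\mathcal R$, and hence wins positionally. A positional strategy specifies the sets $E$ using only $\mathcal U$ as memory. ∎

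**Lemma 8.** *From $\mathcal A$ over $Z\times Y$, one can compute $\mathcal B$ over $Z$ such that, for all $W$ and $L\subseteq(Z\times W)^\omega$, $\mathcal B$ resolves $L$ iff the following holds.*

$(\ast)$ *There are $\Gamma$, $r$, a finite-state policy $f:(Z\times W\times\Gamma)^+\to Y$, and a resolver $\mathcal R$ for $\mathcal A$ with side alphabet $W\times\Gamma$, such that each $(z,w)\in L$ has an $r$-sparse $\gamma$ with $(z,y,w,\gamma)\in\operatorname{dom}\mathcal R$, where $y$ is the output of $f$.*

*Proof.* On letter $z$, the set $E$ consists of transitions with labels in $\{z\}\times Y$. The automaton also marks at most one transition per source as the *default*. Every infinite path must be accepting and use only finitely many non-default transitions.

**From a Resolver to Hints.** Let $\mathcal R'$ resolve $L$ for $\mathcal B$. Consider the finite graph of reachable pairs of a state of $\mathcal R'$ and a member of its set $R$, with edges given by $E$. No cycle contains a non-default edge, since repeating it would give a rejected infinite run. So some $r$ bounds the number of non-default edges on all paths.

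Let hints name transitions. Both $f$ and $\mathcal R$ run $\mathcal R'$ and follow one path through the sets $E$. They take the named transition on a hint, and the default on a blank. The policy outputs the $Y$-letter of this transition. The resolver is undefined if the transition is unavailable or its $Y$-letter differs from the input. For $(z,w)\in L$, König's lemma gives an infinite path, and $\gamma$ names its non-default transitions. This proves $(\ast)$.

**Choosing Defaults.** Now assume $(\ast)$. Let $\mathcal C$ be the reachable part of the product of $f$ and $\mathcal R$, with $C$ states. Each of them lies over a state of $\mathcal A$.

While reading $(z,w)$, we move tokens on $\mathcal C$. Before each step, every empty state receives a new token, in a fixed order. Each token then takes its transition for the blank symbol, or is removed if there is none. When tokens meet, only the oldest is kept. The age order is finite-state information.

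The *leader* of $s\in S$ is the oldest token over $s$. The default at $s$ is the image of the leader's transition, if it exists.

Along an infinite sequence of defaults, the leader can change only to an older token. Only finitely many tokens are older than a given one, so the leader is eventually constant. The sequence then ends in the image of an infinite run from a reachable state of $\mathcal C$, and is therefore accepting.

**Bounding the Deviations.** Consider a hint-free run of $\mathcal C$ from time $t_0$ to time $t_1$. We claim that the endpoints of its image are joined, on the same input $z$, by a path with at most $C$ non-default transitions.

Call the $C$ tokens present at time $t_0$ *veterans*. Let $V$ be the set of pairs $(t,s)$ from which the final endpoint can be reached using images of transitions taken by veterans. The run always carries a veteran, so the initial endpoint lies in $V$. At each point of $V$ before time $t_1$ some veteran is present, so the leader is a veteran.

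Walk inside $V$, taking the default whenever it exists and stays in $V$. If it does not, the current leader is removed or leaves $V$. By the definition of $V$, that token never returns to $V$. This happens at most $C$ times, which proves the claim.

An $r$-sparse stream splits a run into at most $r+1$ hint-free parts. So for every $(z,w)\in L$ there are paths of every finite length with at most $r':=r+(r+1)C$ non-default transitions.

**From Hints to a Resolver.** The resolver for $\mathcal B$ stores the token order. For each $s$, it also stores the least number $c(s)$ of non-default transitions on a path to $s$, provided that $c(s)\le r'$. These states form $R$. The set $E$ contains exactly the transitions that attain the updated minima within this bound. The resolver is undefined if $R$ becomes empty, which does not happen on $L$.

Every infinite path through the sets $E$ has at most $r'$ non-default transitions. It thus ends in a sequence of defaults and is accepting. ∎

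### D.3 The Decision Procedure

Let $Z_i:=X_1\times Y_1\times\dots\times X_i\times Y_i$, with $Z_0$ a singleton. Call $L\subseteq(Z_i\times W)^\omega$ *$i$-winnable* if there are $r$ and finite-state policies for agents $i+1,\dots,m$, which may also read $Z_i\times W$, such that for every word in $L$ the remaining statement $\forall x_{i+1}\exists\gamma_{i+1}\cdots\forall x_{m+1}$ of Definition 2 holds with $r$-sparse streams.

We compute parity automata $\mathcal A_i$ over $Z_i$ that, for every $W$, resolve exactly the $i$-winnable sets.

For $i=m$, take the subset automaton that checks safety for all $x_{m+1}$.

For the inductive step, a set $L$ is $(i-1)$-winnable iff there are a finite-state policy $f_i$, a bound $r$, and an $i$-winnable set $L'$ with side alphabet $W\times\Gamma_i$, such that for all $(z,w)\in L$ and all $x_i$ some $r$-sparse $\gamma_i$ leads into $L'$. By the induction hypothesis, this is condition $(\ast)$ for $\mathcal A_i$ and $L\times X_i^\omega$. Applying Lemma 8 and then Lemma 7 gives $\mathcal A_{i-1}$.

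The first case of Theorem 4 holds iff $\mathcal A_0$ resolves the unique word over $Z_0$, that is, iff $\mathcal A_0$ has an accepting lasso. This is decidable. A lasso is a resolver, and the constructions in Lemmas 7 and 8 turn it effectively into policies and a bound $r$. ∎
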